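# OPTIMAL SUPERRESOLUTION RATES AND CONSTANTS IN PROKHOROV METRIC

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $\Phi$ be a continuous $\mathbb R^k$-valued function on a compact set $U\subset\mathbb R^m$, and let $\pi_\epsilon$ be the Prokhorov radius of the set of probability measures whose $\Phi$-moments are within $\epsilon$ of those of $\sigma$. Suppose first that $\sigma$ is determined by its moments. If $\Phi$ is $\omega$-Hölderian, and some nonnegative $(1,\Phi)$-polynomial vanishes on the support of $\sigma$ and grows near it at least like the $\theta$-th power of the distance, then $\pi_\epsilon=O(\epsilon^{\min\{1/(\theta+1),\,\omega/\theta\}})$. This exponent is optimal for all $0<\omega\le1$ and $\theta\ge\omega$, and it improves on that of Doukhan and Gamboa whenever $\omega<1$. If $\Phi$ is $C^2$ and the atoms of $\sigma$ are interior, then $\pi_\epsilon^3/\epsilon$ converges to the value, possibly infinite, of an explicit convex program. Finally, for continuous Markov systems on an interval and for the trigonometric system on the circle, we evaluate $\pi_\epsilon$ for every $\sigma$ and every $\epsilon>0$, within factors depending only on $\Phi$.

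## 1. Introduction.

Let $\sigma$ be a probability measure on a compact set $U\subset\mathbb R^m$, observed only through the vector $c=\int\Phi\,d\sigma\in\mathbb R^k$. At noise level $\epsilon$ it cannot be distinguished from the other members of
$$\mathcal S(c,\epsilon):=\Big\{\mu\in\mathbb P(U):\Big\|\int\Phi\,d\mu-c\Big\|\le\epsilon\Big\}.$$
The attainable accuracy is measured by the Prokhorov radius
$$\pi_\epsilon:=\sup_{\mu\in\mathcal S(c,\epsilon)}\pi(\mu,\sigma).$$
As in [7], $c$ is called *strongly determined* if $\mathcal S(c,0)=\{\sigma\}$.

Anastassiou [1] computed the radius for a Dirac mass and $\Phi(x)=(x,x^2)$; see also [2]. The general problem was posed by Doukhan and Gamboa [7]. Their main result (Theorem 3.7) is the bound
$$\pi_\epsilon=O\big(\epsilon^{\omega/(\theta+1)}\big)\tag{1}$$
for an $\omega$-Hölderian pointwise T-system having a $\theta$-strongly concentrated nonnegative polynomial. For nondegenerate $C^2$ systems with an interior atom they obtain the order $\epsilon^{1/3}$ (Corollary 4.2). Their last remark leaves open the correct exponent when $\omega<1$.

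Later work deals mostly with smooth systems and other distances. Polynomials of quadratic growth are used in [3], [5] and [8] to analyse total variation minimization. In [9], upper bounds in a generalized Wasserstein distance are given for a class of Lipschitz T-systems, with constants depending on the separation of the atoms. Colliding atoms are treated in [4], [10], [14] and [17], for classes of measures with a prescribed number of atoms or clusters. The size of the set of spectra with given covariances is studied in [12]. To our knowledge, none of the following three results appears in this literature.

1) *The optimal exponent.* Under weaker assumptions than those of (1),
$$\pi_\epsilon=O(\epsilon^\beta),\qquad \beta:=\min\Big\{\frac1{\theta+1},\frac\omega\theta\Big\}$$
(Theorem 3.2). For every $m$, every $0<\omega\le1$ and every $\theta\ge\omega$, this rate is attained by a system satisfying the assumptions of (1) (Theorem 4.1). Thus roughness costs nothing until $\omega$ falls below $\theta/(\theta+1)$. For $\omega=1$ the exponent is that of (1). In that case we also express the exact order of $\pi_\epsilon$ at every strongly determined point through the largest mass that can be placed at one point (Theorem 3.3).

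2) *The exact constant.* If $\Phi$ is $C^2$, $c$ is strongly determined and the atoms are interior, then $\pi_\epsilon^3/\epsilon$ has an explicit limit (Theorem 4.2). This gives a necessary and sufficient condition for the rate $\epsilon^{1/3}$.

3) *Uniform rates in dimension one.* For Markov systems on an interval, however rough, and for the trigonometric system, $\pi_\epsilon$ is comparable to the side of the largest square lying under the graph of the maximal mass function (Theorem 5.3). The constants depend neither on $\sigma$ nor on $\epsilon$. For power and trigonometric moments a closed formula follows (Theorem 5.5).

Section 2 collects the notations and the properties of maximal masses. Upper bounds are proved in Section 3 and lower bounds in Section 4. Section 5 contains the uniform results.

## 2. Maximal masses.

### 2.1. Assumptions and notations

The set $U$ is compact with nonempty interior, $\Phi$ is continuous, and the components of $\Psi:=(1,\Phi)$ are linearly independent. Their span is denoted by $V$. Norms are Euclidean. For $g=a+\langle\alpha,\Phi\rangle\in V$ we put $[g]:=\|\alpha\|$, so that
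$$\Big|\int g\,d\mu-\int g\,d\sigma\Big|\le\epsilon[g]\qquad(\mu\in\mathcal S(c,\epsilon)).\tag{2}$$
The convex hull $\mathcal K$ of $\Phi(U)$ has nonempty interior. We write $\Gamma$ for its diameter.

The distance $\pi(\mu,\nu)$ is the infimum of the $\eta>0$ such that $\mu(F)\le\nu(F^\eta)+\eta$ for all closed $F$, where $F^\eta$ is the open $\eta$-neighborhood of $F$. It metrizes weak convergence. Three facts follow from the definition. First, the sets $\{(\mu,\nu):\pi(\mu,\nu)\le r\}$ are closed and convex. Second, for any coupling $\gamma$ of $\mu$ and $\nu$ and any $r>0$,
$$\pi(\mu,\nu)\le\max\big\{r,\ \gamma(\|x-y\|>r)\big\}.\tag{3}$$
Third, for any closed $F$ and any $r>0$,
$$\pi(\mu,\nu)\ge\min\big\{r,\ \mu(F)-\nu(F^r)\big\}.\tag{4}$$
The whole of this section also holds when $U$ is a circle with its arc distance.

### 2.2. Atoms and duality

The next two lemmas are standard in moment theory (see [11], [13]).

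LEMMA 2.1. *For $c\in\mathcal K$, the set $\mathcal S(c,0)$ is the closed convex hull of those of its members $\sum p_j\delta_{x_j}$ for which the vectors $\Psi(x_j)$ are linearly independent. Such members have at most $k+1$ atoms.*

PROOF OF LEMMA 2.1. Let $\mu$ be an extreme point and let $F_1,\dots,F_q$ be disjoint sets of positive measure. A nontrivial relation $\sum a_i\int_{F_i}\Psi\,d\mu=0$ would place both measures $(1\pm t\sum a_i\mathbf 1_{F_i})\mu$ in $\mathcal S(c,0)$ for small $t$. Hence the vectors $\int_{F_i}\Psi\,d\mu$ are independent. The Krein–Milman theorem completes the proof. ∎

Consequently, it is enough to prove upper bounds for $\pi(\mu,\sigma)$ when $\mu\in\mathcal S(c,\epsilon)$ is carried by at most $k+1$ points. The *maximal mass function* is
$$M_\epsilon(x):=\max\{\mu(\{x\}):\mu\in\mathcal S(c,\epsilon)\}.$$

LEMMA 2.2. *Let $\epsilon>0$.*

*a) $M_\epsilon\ge\min\{1,\epsilon/\Gamma\}$, and $M_{A\epsilon}\le AM_\epsilon$ for $A\ge1$.*

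*b) For every closed $F\subset U$,*
$$\max_{\mu\in\mathcal S(c,\epsilon)}\mu(F)=\inf\Big\{\int g\,d\sigma+\epsilon[g]:\ g\in V,\ g\ge\mathbf 1_F\Big\}.$$

PROOF OF LEMMA 2.2. a) Mix $\sigma$ with $\delta_x$, giving the latter the weight $\min\{1,\epsilon/\Gamma\}$. For the second claim, mix $\sigma$ with a member of $\mathcal S(c,A\epsilon)$, giving the latter the weight $1/A$.

b) The set $\mathcal C=\{(\int\Phi\,d\mu,t):\mu\in\mathbb P(U),\ 0\le t\le\mu(F)\}$ is convex and compact. The left-hand side equals
$$\max_{(y,t)\in\mathcal C}\ \inf_{\alpha\in\mathbb R^k}\ \big(t+\langle\alpha,c-y\rangle+\epsilon\|\alpha\|\big).$$
By the minimax theorem this is $\inf_\alpha\big(a(\alpha)+\langle\alpha,c\rangle+\epsilon\|\alpha\|\big)$, where $a(\alpha)=\max_U(\mathbf 1_F-\langle\alpha,\Phi\rangle)$. Finally, $a(\alpha)$ is the least $a$ such that $a+\langle\alpha,\Phi\rangle\ge\mathbf 1_F$. ∎

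## 3. Upper bounds at strongly determined points.

In Sections 3 and 4, $c$ is strongly determined. By Lemma 2.1, $\sigma=\sum_{j=1}^lp_j\delta_{x_j}$, where $p_j>0$ and the $\Psi(x_j)$ are independent. Set
$$Z:=\{x_1,\dots,x_l\},\qquad d(x):=\operatorname{dist}(x,Z),\qquad \mathcal N:=\{g\in V:\ g\ge0\text{ on }U,\ g=0\text{ on }Z\}.$$
For $0<\omega\le1$, we call $\Phi$ *$\omega$-Hölderian at $Z$* if there is $L$ such that $\|\Phi(x)-\Phi(x_j)\|\le L\|x-x_j\|^\omega$ for all $x\in U$ and all $j$.

### 3.1. Exchange of mass between the atoms

Fix $\delta>0$ smaller than half the distance between any two atoms. Let $B_j:=\{x\in U:\|x-x_j\|<\delta\}$ and $B:=\bigcup B_j$. In [7] the error in the weights is bounded through the largest displacement in a shrinking neighborhood of $Z$. We bound it through a mean displacement, as is customary for smooth systems ([3], [5]).

LEMMA 3.1. *Let $\Phi$ be $\omega$-Hölderian at $Z$. There is $C=C(\Phi,\sigma,\omega,\delta)$ such that, for all $\epsilon,r>0$ and $\mu\in\mathcal S(c,\epsilon)$,*
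$$\pi(\mu,\sigma)\le\max\Big\{r,\ \mu\big(B\cap\{d>r\}\big)+C\Big(\epsilon+\int_Bd^\omega\,d\mu\Big)\Big\}.$$

PROOF OF LEMMA 3.1. Put $F=U\setminus B$ and $e=\epsilon+L\int_Bd^\omega d\mu$. Suppose that a probability measure $\nu$ on $F$ satisfies $\int\Psi\,d\nu=\sum a_j\Psi(x_j)$. Then $\sigma+t(\nu-\sum a_j\delta_{x_j})$ is a second member of $\mathcal S(c,0)$ for small $t>0$, which is excluded.

Hence the compact convex hull of $\Psi(F)$ misses the span of the $\Psi(x_j)$. By separation, some $h_0\in V$ vanishes on $Z$ and is at least $1$ on $F$. (Take $h_0=0$ if $F$ is empty.) From (2),
$$\mu(F)\le\int h_0\,d\mu-\int_Bh_0\,d\mu\le[h_0]\,e.$$
Next choose $h_j\in V$ equal to $1$ at $x_j$ and to $0$ at the other atoms. Then
$$|\mu(B_j)-p_j|\le\Big|\int h_j\,d\mu-p_j\Big|+\int|h_j-\mathbf 1_{B_j}|\,d\mu\le[h_j]\,e+\|h_j\|_\infty\,\mu(F).$$

For each $j$, send to $x_j$ a part of $\mu|_{B_j}$ of mass $\min\{\mu(B_j),p_j\}$, and couple the remainders arbitrarily. They have mass at most $\sum_j|\mu(B_j)-p_j|$, so (3) gives the result. ∎

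### 3.2. Main theorems

THEOREM 3.2. *Assume that*

*1) $c$ is strongly determined and $\Phi$ is $\omega$-Hölderian at $Z$;*

*2) there are $g\in\mathcal N$ and $b,\theta>0$ such that $g\ge b\,d^\theta$ in a neighborhood of $Z$.*

*Then there is $a>0$ such that, for $0<\epsilon\le1$,*
$$\pi_\epsilon\le a\,\epsilon^\beta,\qquad\beta=\min\Big\{\frac1{\theta+1},\frac\omega\theta\Big\}.$$

PROOF OF THEOREM 3.2. Choose $\delta$ so that $g\ge b\,d^\theta$ on $B$. Let $\mu\in\mathcal S(c,\epsilon)$ and $C_1=[g]/b$. By (2), $\int_Bd^\theta d\mu\le C_1\epsilon$. With $r=\epsilon^{1/(\theta+1)}$, Markov's inequality gives $\mu(B\cap\{d>r\})\le C_1r$.

If $\omega\le\theta$, Hölder's inequality gives $\int_Bd^\omega d\mu\le(C_1\epsilon)^{\omega/\theta}$. If $\omega>\theta$, this integral is at most $\delta^{\omega-\theta}C_1\epsilon$. In both cases Lemma 3.1 concludes. ∎

REMARKS. 1) The assumptions of [7, Theorem 3.7] imply ours. A pointwise T-system provides $g\in\mathcal N$ whose zero set is exactly $Z$, and independent vectors $\Psi(x_j)$. Hence $c$ is strongly determined. Strong concentration means that $g(x)\le t$ implies $d(x)\le C_0t^{1/\theta}$ for small $t$, and the choice $t=g(x)$ gives 2).

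2) For $\theta=\omega$ we get $\beta=1/(\omega+1)$, the exponent of the lower bound in [7, Theorem 4.1]. For $\omega<1$ it was reached there only for a single atom.

Without assumption 2), the relevant quantities are
$$r_\epsilon:=\sup_{x\in U}\min\{M_\epsilon(x),d(x)\},\qquad w_\epsilon:=\sup_{x\in U}M_\epsilon(x)\,d(x)^\omega .$$

THEOREM 3.3. *Let $c$ be strongly determined and let $\Phi$ be $\omega$-Hölderian at $Z$. There is $C$ such that, for $0<\epsilon\le\Gamma$,*
$$r_\epsilon\le\pi_\epsilon\le(k+1)\,r_\epsilon+Cw_\epsilon .$$
*If $\omega=1$, then $r_\epsilon\le\pi_\epsilon\le C'r_\epsilon$, with $C'$ independent of $\epsilon$.*

PROOF OF THEOREM 3.3. The lower bound is (4) with $F=\{x\}$ and $r=d(x)$.

Let $\mu\in\mathcal S(c,\epsilon)$ be carried by at most $k+1$ points. Each atom with $d>r_\epsilon$ has mass at most $r_\epsilon$, and $\int d^\omega d\mu\le(k+1)w_\epsilon$. Lemma 2.2 a), applied at a fixed point outside $Z$, gives $\epsilon=O(w_\epsilon)$. Now use Lemma 3.1 with $r=r_\epsilon$. When $\omega=1$ we have $w_\epsilon\le r_\epsilon\max\{1,\operatorname{diam}U\}$. ∎

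EXAMPLE. Theorem 3.3 can improve on (1) even for polynomial systems. Let $U=[-1,1]^2$, $\Phi(x,y)=(x^2+y^{10},\,y^2-x)$ and $\sigma=\delta_{(0,0)}$. The cone $\mathcal N$ is generated by $x^2+y^{10}$, so the best $\theta$ is $10$ and the exponent in (1) is $1/11$.

On $\mathcal S(0,\epsilon)$ we have $\int x^2d\mu\le\epsilon$ and $\int y^2d\mu\le\epsilon+\sqrt\epsilon$. Hence $r_\epsilon^3\le3\sqrt\epsilon$ for $\epsilon\le1$. The measure $r\delta_{(0,r)}+(1-r)\delta_{(r^3/(1-r),0)}$ has moments $O(r^6)$. So the exact order of $\pi_\epsilon$ is $\epsilon^{1/6}$.

## 4. Lower bounds and exact asymptotics.

### 4.1. Optimality of the exponent

Unless all the atoms are isolated points of $U$, the assumptions of Theorem 3.2 force $\theta\ge\omega$.

THEOREM 4.1. *Let $m\ge1$, $0<\omega\le1$ and $\theta\ge\omega$. There exist a ball $U\subset\mathbb R^m$, a function $\Phi:U\to\mathbb R^2$ and a measure $\sigma$ with two interior atoms, satisfying all the assumptions of [7, Theorem 3.7], such that $\pi_\epsilon\ge\frac14\epsilon^\beta$ for small $\epsilon$.*

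PROOF OF THEOREM 4.1. Let $U$ be the closed ball of center $0$ and radius $2$, and let $v$ be a unit vector. Set
$$g(x)=\|x\|^\theta\|x-v\|^\theta,\qquad\Phi(x)=\big(g(x)-1,\ \|x\|^\omega\big),\qquad\sigma=\tfrac12(\delta_0+\delta_v).$$
Then $\Phi$ is $\omega$-Hölderian, and $\Psi(0)$ and $\Psi(v)$ are independent. The polynomial $g=1+\Phi_1$ vanishes on $Z$ and satisfies $g\ge2^{-\theta}d^\theta$.

The standing pseudo-Haar assumption of [7] also holds. By analyticity, a polynomial vanishing on a set of positive measure vanishes on a component of $\mathbb R^m\setminus Z$. If this component is unbounded, the growth at infinity shows that the three coefficients are zero. Otherwise $m=1$, and the values at $0$, $v$ and $v/2$ show the same.

For $0<s,t\le1/4$, consider the probability measure
$$\mu_{s,t}=\sigma+t\big(\delta_{sv}-(1-s^\omega)\delta_0-s^\omega\delta_v\big).$$
Its $\Phi_2$-moment is that of $\sigma$, and its $\Phi_1$-moment differs from that of $\sigma$ by at most $ts^\theta$. We make two choices of $(s,t)$.

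With $s=t=\epsilon^{1/(\theta+1)}$, inequality (4) for $F=\{sv\}$ gives $\pi_\epsilon\ge\epsilon^{1/(\theta+1)}$.

With $t=1/4$ and $s=\epsilon^{1/\theta}$, we have $\sigma(\{v\})-\mu_{s,t}(\{v\}^{1/2})=s^\omega/4$. So (4) gives $\pi_\epsilon\ge\frac14\epsilon^{\omega/\theta}$. ∎

### 4.2. The constant for smooth systems

Let $Z^\circ$ be the set of atoms interior to $U$ in $\mathbb R^m$. Define
$$\kappa:=\inf\big\{[g]:\ g\in\mathcal N,\ D^2g(x)\succeq2I\text{ for all }x\in Z^\circ\big\},\qquad\inf\emptyset=\infty .$$
This convex program does not involve the weights $p_j$. Polynomials of minimal norm, under different constraints, play a similar part in [8].

THEOREM 4.2. *Assume that*

*1) $c$ is strongly determined, $Z^\circ\ne\emptyset$, and $\Phi$ is $C^2$ near $Z^\circ$;*

*2) either $Z=Z^\circ$, or $\Phi$ is $1$-Hölderian at $Z$ and some $g_0\in\mathcal N$ satisfies $g_0/d^2\to\infty$ at each point of $Z\setminus Z^\circ$.*

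*Then*
$$\lim_{\epsilon\to0^+}\frac{\pi_\epsilon^3}{\epsilon}=\kappa\in(0,\infty].$$
*In particular, $\pi_\epsilon=O(\epsilon^{1/3})$ if and only if some $g\in\mathcal N$ has a positive definite Hessian at every point of $Z^\circ$.*

PROOF OF THEOREM 4.2. We have $\kappa>0$, because $\|D^2g\|\le C[g]$ on $Z^\circ$. If $Z=Z^\circ$, put $g_0=0$.

*Upper bound.* We may assume $\kappa<\infty$. Let $g$ be admissible for $\kappa$ and let $0<\eta<1$. The gradient of $g$ vanishes on $Z^\circ$. So for small $\delta$ we have $g+\eta g_0\ge(1-\eta)d^2$ on $B$.

Put $\kappa'=[g+\eta g_0]/(1-\eta)$. Every $\mu\in\mathcal S(c,\epsilon)$ satisfies $\int_Bd^2d\mu\le\kappa'\epsilon$, and hence $\int_Bd\,d\mu\le\sqrt{\kappa'\epsilon}$. Lemma 3.1 with $\omega=1$ and $r=(\kappa'\epsilon)^{1/3}$ yields
$$\pi_\epsilon\le(\kappa'\epsilon)^{1/3}+O(\epsilon^{1/2}).$$
Let $\epsilon\to0$, then $\eta\to0$, and minimize over $g$. This gives $\limsup\pi_\epsilon^3/\epsilon\le\kappa$.

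*Lower bound.* Suppose that $\pi_\epsilon^3<\lambda\epsilon$ along a sequence $\epsilon\to0$, for some finite $\lambda$. We must show that $\kappa\le\lambda$.

Put $r=(\lambda\epsilon)^{1/3}$ and $F=\{d\ge r\}$. Since $\sigma(F^r)=0$, inequality (4) gives $\mu(F)\le\pi_\epsilon<r$ on $\mathcal S(c,\epsilon)$. Lemma 2.2 b) then provides $f\in V$ with $f\ge\mathbf 1_F$ and $\int f\,d\sigma+\epsilon[f]\le r$. The polynomial $h_\epsilon=r^2f$ satisfies
$$h_\epsilon\ge0\text{ on }U,\qquad h_\epsilon\ge r^2\text{ on }F,\qquad h_\epsilon(x_j)\le r^3/p_j,\qquad[h_\epsilon]\le\lambda .$$
These polynomials are bounded in $V$. A subsequence therefore converges to some $g\in\mathcal N$ with $[g]\le\lambda$.

Let $x\in Z^\circ$ and $\|u\|=1$. For small $r$, both points $x\pm ru$ belong to $F$. Hence
$$2r^2\le h_\epsilon(x+ru)+h_\epsilon(x-ru)=2h_\epsilon(x)+r^2D^2h_\epsilon(x)(u,u)+o(r^2).$$
The remainder is uniform because $[h_\epsilon]\le\lambda$. Dividing by $r^2$ and passing to the limit gives $D^2g(x)(u,u)\ge2$. Thus $g$ is admissible and $\kappa\le\lambda$. ∎

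EXAMPLES. 1) Let $\Phi=(\cos x^1,\dots,\cos x^m)$ on $[-\pi,\pi]^m$ and $\sigma=\delta_0$. The cone $\mathcal N$ consists of the sums $\sum a_i(1-\cos x^i)$ with $a_i\ge0$. Therefore $\pi_\epsilon\sim(2\sqrt m\,\epsilon)^{1/3}$.

2) Let $\Phi=(\cos x,\sin x,\cos2x,\sin2x)$ on $[-\pi/2,3\pi/2]$ and $\sigma=\frac12(\delta_0+\delta_\xi)$, with $0<\xi\le\pi$. Here $\mathcal N$ is generated by $(1-\cos x)(1-\cos(x-\xi))$, and
$$\pi_\epsilon\sim\Big(\frac{\sqrt{9+8\cos\xi}}{1-\cos\xi}\,\epsilon\Big)^{1/3}.$$
For this measure, [7] gives the upper bound $28(\xi^{1/3}+\xi^{-2/3})\epsilon^{1/3}$.

3) Let $\Phi=(x,\,x^2(x-1)^2)$ on $[-1,2]$ and $\sigma=\delta_0$. Every member of $\mathcal N$ also vanishes at $1$, so $\Phi$ is not a pointwise T-system at $c$. Nevertheless $c$ is strongly determined, and $\pi_\epsilon\sim\epsilon^{1/3}$.

## 5. Uniform rates in dimension one.

From now on $\sigma$ is an arbitrary probability measure, and $c$ need not be determined. We work in one of two settings.

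(M) $U=[0,1]$ and $(1,\Phi)$ is a *Markov system*: for each $j\le k$, a nontrivial combination of $1,\Phi_1,\dots,\Phi_j$ has at most $j$ zeros.

(C) $U=\mathbb R/\mathbb Z$, $k=2n$ and $\Phi(x)=(\cos2\pi jx,\sin2\pi jx)_{1\le j\le n}$.

In case (C), intervals are arcs and $|x-y|$ is the arc distance. In both cases a nonzero member of $V$ has at most $k$ zeros.

### 5.1. The separation inequality

Let $\tau$ be a finitely supported signed measure of total mass $0$. Let $H_\tau$ be the right-continuous step function with jumps $\tau(\{x\})$, normalized by $H_\tau(0-)=0$ in case (M) and by $\int H_\tau\,dx=0$ in case (C).

No nonzero measure on $k+1$ points annihilates $V$. On $k+2$ points there is exactly one, up to a scalar factor. We call such a measure a *circuit*.

LEMMA 5.1. *If $\tau$ is a circuit and $\tau(\{x\})<0$, then $H_\tau(x)\le0\le H_\tau(x-)$.*

PROOF OF LEMMA 5.1. It suffices to show that $H_\tau$ alternates in sign on the successive gaps of the support of $\tau$. In case (M) it vanishes outside these gaps.

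(M) We use the recurrence for generalized divided differences (cf. [15]). Let $t_0<\dots<t_{k+1}$ be the support. Let $\tau_i^j$ be the measure on $t_i,\dots,t_{i+j+1}$ which annihilates $1,\Phi_1,\dots,\Phi_j$ and has last coefficient $1$. Its coefficients alternate in sign by Cramer's rule, because the determinant of a continuous T-system at increasing points has constant sign.

For $j\ge1$, the annihilators of $1,\Phi_1,\dots,\Phi_{j-1}$ on these points form a plane, spanned by $\tau_i^{j-1}$ and $\tau_{i+1}^{j-1}$. Comparing first and last coefficients gives
$$\tau_i^j=\tau_{i+1}^{j-1}-b_{ij}\,\tau_i^{j-1},\qquad b_{ij}>0.$$
By induction, $\tau_0^k=\sum_{i=0}^k(-1)^{k-i}a_i(\delta_{t_{i+1}}-\delta_{t_i})$ with all $a_i>0$. This is the required alternation.

(C) Integration by parts and the normalization show that $H_\tau$ is orthogonal to $V$. If it did not alternate on its $2n+2$ arcs, it would have an even number of sign changes, at most $2n$, located at points $y_i$. Then $\prod\sin\pi(x-y_i)$ would belong to $V$, and its product with $H_\tau$ would have constant sign. This contradicts orthogonality. ∎

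The next lemma is a form of the classical Chebyshev–Markov–Stieltjes inequalities ([11], [13]). Related inequalities are used in [6] and [17] to bound Wasserstein distances from above. We include a proof covering both settings.

LEMMA 5.2. *If $\mu,\nu\in\mathcal S(c,0)$ are finitely supported, then $|H_{\mu-\nu}(x)|\le M_0(x)$ for all $x$.*

PROOF OF LEMMA 5.2. Let $X$ be a finite set containing $x$ and both supports. Let $\lambda$ maximize the mass at $x$ among the members of $\mathcal S(c,0)$ carried by $X$. Linear programming duality gives $g\in V$ with $g\ge\mathbf 1_{\{x\}}$ on $X$ and $\int g\,d\lambda=\lambda(\{x\})$. Every maximizer is then carried by $\{x\}\cup\{g=0\}$, a set of at most $k+1$ points. Hence $\lambda$ is the only maximizer.

Any vector in a subspace of $\mathbb R^X$ is a sum of vectors of minimal support in that subspace, each of whose nonzero coordinates has the sign of the corresponding coordinate of the given vector [16]. Thus $\mu-\lambda$ is a sum of circuits $\tau$, each satisfying $\lambda+\tau\ge0$. By uniqueness of the maximizer, each has $\tau(\{x\})<0$. Summing the inequalities of Lemma 5.1 gives
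$$H_{\mu-\lambda}(x)\le0\le H_{\mu-\lambda}(x-).$$
The jump at $x$ is at least $-\lambda(\{x\})$, so $H_{\mu-\lambda}(x)\in[-\lambda(\{x\}),0]$. The same holds for $\nu$, and we subtract. ∎

### 5.2. The largest square

For $0<r\le1$, let $I$ range over the open intervals of length $r$ in $U$, and put
$$\Lambda_\epsilon(r):=\sup_I\ \inf_{x\in I}M_\epsilon(x),\qquad s_\epsilon:=\sup\{r\in(0,1]:\Lambda_\epsilon(r)\ge r\}.$$
The function $\Lambda_\epsilon$ is nonincreasing, and $s_\epsilon$ is the side of the largest square under the graph of $M_\epsilon$. Fix a closed ball contained in $\mathcal K$, with center $c_0$ and radius $R_0$, and let $A:=\Gamma/R_0$.

THEOREM 5.3. *In cases (M) and (C), for every $\sigma\in\mathbb P(U)$ and every $\epsilon>0$,*
$$\frac{s_\epsilon}{4k+8}\le\pi_\epsilon\le(2k+4)A\,s_\epsilon .$$
*In case (C) the ball may be chosen so that $A\le4n$.*

PROOF OF THEOREM 5.3. *Lower bound.* Let $0<r<s_\epsilon$, and let $I$ be an interval of length $r$ on which $M_\epsilon\ge r$. Choose $\nu\in\mathcal S(c,0)$ carried by at most $k+1$ points. Some $x\in I$ is at distance at least $r/(2k+4)$ from all of them. Choose $\mu\in\mathcal S(c,\epsilon)$ with $\mu(\{x\})\ge r$. By (4) and the triangle inequality,
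$$\frac r{2k+4}\le\pi(\mu,\nu)\le2\pi_\epsilon .$$

*Measures with equal moments.* We claim that
$$\pi(\mu',\nu')\le2(k+1)As_\epsilon\quad\text{if }\mu',\nu'\in\mathcal S(c',0)\text{ and }\|c'-c\|\le A\epsilon.\tag{5}$$
By Lemma 2.1 we may assume that each measure is carried by at most $k+1$ points. Put $H=H_{\mu'-\nu'}$. Lemma 5.2 at the point $c'$ and Lemma 2.2 a) give $|H|\le M_{A\epsilon}\le AM_\epsilon$.

We construct a coupling. Leave $\mu'\wedge\nu'$ in place. For each level $u>0$ and each component $[a,b)$ of $\{H>u\}$, move the mass $du$ from $a$ to $b$. For each component $[a,b)$ of $\{H<-u\}$, move $du$ from $b$ to $a$. In case (C) no component is the whole circle, since $H$ has mean zero.

The mass leaving a point is the size of the upward jump of $H$ there, and the mass arriving is the size of the downward jump. So this is a coupling of $\mu'$ and $\nu'$. For each $u$, each of the two sets has at most $k+1$ components.

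Let $r>s_\epsilon$. If a component at level $u$ is longer than $r$, then $u\le A\Lambda_\epsilon(r)<Ar$. Hence the mass moved farther than $r$ is at most $2(k+1)Ar$, and (5) follows from (3).

*Removal of the noise.* Let $\mu\in\mathcal S(c,\epsilon)$ have moments $c+\zeta$. Choose probability measures $\sigma_0$ and $\mu_0$ with moments $c_0$ and $c_0-R_0\zeta/\epsilon$. With $t=\epsilon/(\epsilon+R_0)$, the measures
$$\mu'=(1-t)\mu+t\mu_0,\qquad\nu'=(1-t)\sigma+t\sigma_0$$
have the same moments $c'=c+t(c_0-c)$, and $\|c'-c\|\le A\epsilon$. They are within Prokhorov distance $t$ of $\mu$ and $\sigma$ respectively. By Lemma 2.2 a),
$$t\le A\min\{1,\epsilon/\Gamma\}\le As_\epsilon .$$
Together with (5), this proves the upper bound.

In case (C) we have $\Gamma\le2\sqrt n$. For $\|y\|\le1/(2\sqrt n)$, the function $1+2\langle y,\Phi\rangle$ is a probability density with moments $y$. This gives $A\le4n$. ∎

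COROLLARY 5.4. *In case (M), let $c$ be strongly determined, and suppose that some $g\in\mathcal N$ satisfies $g\ge b\,d^\theta$ on $U$, with $b,\theta>0$. Then $\pi_\epsilon=O(\epsilon^{1/(\theta+1)})$, without any Hölder assumption on $\Phi$.*

PROOF OF COROLLARY 5.4. By (2), $M_\epsilon\le\epsilon[g]/(b\,d^\theta)$. Every interval of length $r$ contains a point where $d\ge r/(2l+2)$. Hence $s_\epsilon^{\theta+1}=O(\epsilon)$. ∎

REMARK. The Markov property cannot be weakened to the T-system property. Let $\theta>\omega$, and define
$$\Phi(x)=\big(-(2x)^\omega,(2x)^\theta\big)\quad(x\le\tfrac12),\qquad\Phi(x)=(1-2w,\ 2w-w^2),\quad w=(2-2x)^\omega\quad(x\ge\tfrac12).$$
This injective curve consists of extreme points of the convex set
$$\{(u,v):\ |u|\le1,\ \max(-u,0)^{\theta/\omega}\le v\le1-(u+1)^2/4\}.$$
So no line meets it three times, and $\Phi$ is an $\omega$-Hölderian T-system.

For $\sigma=\frac12(\delta_0+\delta_1)$ we have $\Phi_2\in\mathcal N$ and $\Phi_2\ge d^\theta$, hence $s_\epsilon=O(\epsilon^{1/(\theta+1)})$. Now take $(2s)^\theta=\epsilon$ and $t=(2s)^\omega$. The measure $\sigma+\frac14(\delta_s-(1+t)\delta_0+t\delta_1)$ belongs to $\mathcal S(c,\epsilon)$, and (4) gives $\pi_\epsilon\ge\frac14\epsilon^{\omega/\theta}$ for small $\epsilon$. This is of larger order than $s_\epsilon$ when $\omega<\theta/(\theta+1)$.

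### 5.3. Power and trigonometric moments

Assume either (C), or $\Phi(x)=(x,\dots,x^k)$ on $[0,1]$. Let $Y$ be the support of $\sigma$, together with the endpoints $0$ and $1$ in the case of the interval.

Call a list $z=(z_1,\dots,z_j)$ of points of $U$ *admissible* if $0\le j\le k$ and every point other than an endpoint occurs an even number of times. Let $\mathcal Q$ be the set of admissible lists with entries in $Y$. Put
$$q_z(x):=\prod_i|x-z_i|,\qquad E(z):=\epsilon+\int q_z\,d\sigma .$$
Let $\rho(y,z)$ be the positive root of
$$\rho\prod_i\big(\rho+|y-z_i|\big)=E(z).$$
Below, the constants implied by $\asymp$ and $\lesssim$ depend only on $k$.

THEOREM 5.5. *For these two systems, for every $\sigma\in\mathbb P(U)$ and every $0<\epsilon\le1$,*
$$\pi_\epsilon\asymp R:=\sup_{y\in Y}\ \inf_{z\in\mathcal Q}\ \rho(y,z).$$

PROOF OF THEOREM 5.5. We first show that
$$M_\epsilon(x)\asymp\inf_{z\in\mathcal Q}\frac{E(z)}{q_z(x)}.\tag{6}$$
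By Lemma 2.2 b), $M_\epsilon(x)$ is the infimum of $(\int g\,d\sigma+\epsilon[g])/g(x)$ over the nonzero $g\ge0$ in $V$. For such $g$, equivalence of norms on $V$ and (2) give
$$[g]\lesssim\int g\,dt\le\int g\,d\sigma+\Gamma[g].$$
So the numerator may be replaced by $\int g\,d\sigma+\epsilon\int g\,dt$. This is linear in $g$, so we may restrict the infimum to the extreme rays of the cone $\{g\ge0\}$.

An extreme $g$ has $k$ zeros in $U$, counted with multiplicity. Otherwise the polynomials $h$ sharing its zeros would form a space of dimension at least two, and each of them would satisfy $g\pm\eta h\ge0$ for small $\eta$. Hence $g$ is a multiple of $q_z$, or of $\prod|\sin\pi(\cdot-z_i)|\asymp q_z$ in case (C), for an admissible list $z$ of length $k$. Conversely, all these products are nonnegative members of $V$. Since $\int q_z\,dt\asymp1$, we obtain (6) with the infimum taken over all admissible lists of length $k$.

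A shorter admissible list can be completed with copies of the endpoint farthest from $x$, or of the antipode of $x$. This multiplies the ratio in (6) by at most $2^k$. So shorter lists may be allowed.

It remains to remove the pairs $(a,a)$ with $a\notin Y$. Let $a'$ be a point of $Y$ nearest to $a$, so that $|t-a'|\le2|t-a|$ for $t\in Y$. There are two cases.

- If $|x-a'|\ge|x-a|/2$, replace the pair by $(a',a')$. The ratio is multiplied by at most $16$.
- Otherwise $|t-a|\ge|a'-a|\ge|x-a|/2$ for $t\in Y$, and we delete the pair. Since $|x-a|\le1$, the ratio is multiplied by at most $4$.

This proves (6).

Next we show that, for $0<r\le1$,
$$\Lambda_\epsilon(r)\asymp G(r):=\sup_{y\in Y}\inf_{z\in\mathcal Q}\frac{E(z)}{\prod_i(r+|y-z_i|)}.\tag{7}$$
On an interval of length $r$ whose closure contains $y$, we have $q_z\le\prod(r+|y-z_i|)$. So (6) gives $\Lambda_\epsilon\gtrsim G$.

Conversely, let $I$ have length $r$ and midpoint $y_0$, and let $y\in Y$ be nearest to $y_0$. Given $z\in\mathcal Q$, choose $x\in I$ at distance at least $r/(2k+2)$ from every $z_i$. Then
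$$r+|y-z_i|\le r+2|y_0-z_i|\le(4k+6)|x-z_i| .$$
Hence $\inf_IM_\epsilon\lesssim E(z)/\prod(r+|y-z_i|)$. Since $y$ does not depend on $z$, (7) follows.

Finally, let $C\ge1$ be the constant in (7). The function $G$ is nonincreasing on $(0,\infty)$, and the empty list shows that $R\le2$. If $r<R$, then $G(r)\ge r$. Hence $\Lambda_\epsilon(r/2C)\ge r/C$, and so $s_\epsilon\ge R/2C$. If $\Lambda_\epsilon(r)\ge r$, then $G(r/2C)>r/2C$, and so $R\ge s_\epsilon/2C$. Theorem 5.3 completes the proof. ∎

EXAMPLE. In case (C), let $2\le l\le n$, $0<\Delta\le1/(2l)$ and $\sigma=\frac1l\sum_{i=1}^l\delta_{i\Delta}$.

A list of $j$ pairs which omits an atom has $E\asymp\epsilon+\Delta^{2j}$. Since $\rho^{2j+1}\le E\lesssim\rho(\rho+\Delta)^{2j}$, it gives $\rho\asymp E^{1/(2j+1)}$. A list containing all the atoms has $E=\epsilon$ and gives $\epsilon\lesssim\rho^3(\rho+\Delta)^{2l-2}$, with equivalence when it has $l$ pairs. Therefore, uniformly in $\Delta$ and $\epsilon\le1$,
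$$\pi_\epsilon\asymp\min\Big\{\Big(\frac\epsilon{\Delta^{2l-2}}\Big)^{\frac13},\ \ \epsilon^{\frac1{2l+1}},\ \ \min_{1\le j<l}\big(\epsilon+\Delta^{2j}\big)^{\frac1{2j+1}}\Big\}.$$

The first term, which is the asymptotic regime of Section 4.2, governs the range $\epsilon\le\Delta^{2l+1}$. At higher noise the radius passes through $l-1$ plateaus. For $1\le j<l$,
$$\pi_\epsilon\asymp\Delta^{\frac{2j}{2j+1}}\qquad\text{whenever}\quad\Delta^{\frac{2j(2j+3)}{2j+1}}\le\epsilon\le\Delta^{2j}.$$
Within each of these ranges, reducing the noise improves the radius by at most a constant factor.

## REFERENCES

1. G. A. Anastassiou, *Weak convergence and the Prokhorov radius*, J. Math. Anal. Appl. **163**(1992), 541–558.
2. G. A. Anastassiou and T. Rychlik, *Prokhorov radius of a neighborhood of zero described by three moment constraints*, J. Global Optim. **16**(2000), 69–75.
3. J.-M. Azaïs, Y. De Castro and F. Gamboa, *Spike detection from inaccurate samplings*, Appl. Comput. Harmon. Anal. **38**(2015), 177–195.
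4. D. Batenkov, G. Goldman and Y. Yomdin, *Super-resolution of near-colliding point sources*, arXiv:1904.09186.
5. E. J. Candès and C. Fernandez-Granda, *Super-resolution from noisy data*, J. Fourier Anal. Appl. **19**(2013), 1229–1254.
6. T. Chen, T. Trogdon and S. Ubaru, *Analysis of stochastic Lanczos quadrature for spectrum approximation*, Proc. 38th International Conference on Machine Learning, 2021.
7. P. Doukhan and F. Gamboa, *Superresolution rates in Prokhorov metric*, Canad. J. Math. **48**(1996), 316–329, doi:10.4153/CJM-1996-017-9.
8. V. Duval and G. Peyré, *Exact support recovery for sparse spikes deconvolution*, arXiv:1306.6909.
9. A. Eftekhari, J. Tanner, A. Thompson, B. Toader and H. Tyagi, *Sparse non-negative super-resolution — simplified and stabilised*, arXiv:1804.01490.
10. P. Heinrich and J. Kahn, *Strong identifiability and optimal minimax rates for finite mixture estimation*, Ann. Statist. **46**(2018), 2844–2870.
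11. S. Karlin and W. J. Studden, *Tchebycheff Systems: With Applications in Analysis and Statistics*, John Wiley and Sons, 1966.
12. J. Karlsson and T. T. Georgiou, *Uncertainty bounds for spectral estimation*, arXiv:1201.4469.
13. M. G. Krein and A. A. Nudel'man, *The Markov Moment Problem and Extremal Problems*, Amer. Math. Soc., 1977.
14. D. Le, H. Nguyen, T. Pham, A. Rinaldo and N. Ho, *Characterizing heterogeneous rates in finite mixture estimation via partial optimal transport*, arXiv:2609.16622.
15. G. Mühlbach, *A recurrence formula for generalized divided differences and some applications*, J. Approx. Theory **9**(1973), 165–172.
16. R. T. Rockafellar, *The elementary vectors of a subspace of $\mathbb R^N$*, in: Combinatorial Mathematics and its Applications, Univ. North Carolina Press, 1969, 104–127.
17. Y. Wu and P. Yang, *Optimal estimation of Gaussian mixtures via denoised method of moments*, arXiv:1807.07237.
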